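# On the Gap between Sparse and Fully Connected ReLU Network Approximation at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** At the end of his paper "On sharpness of an error bound for deep ReLU network approximation", Steffen Goebbels raises the question of the role of sparsely connected layers. On the classical smoothness classes, sparsity does not improve the approximation order. It is shown here that it does improve the order for single functions at high accuracy. There is a function of one variable, realized by a ReLU network with $n$ non-zero parameters, such that every fully connected ReLU network with sup-norm error below $e^{-n^2}$ has at least $cn^{3/2}/\ln^5(n)$ parameters. Depth, layer widths and the size of the weights are arbitrary, and residual connections are allowed. For each $\beta>1$, these counterexamples are condensed to a single Lipschitz function. Sparse networks approximate it at the rate $\exp(-n^\beta)$, whereas the error of fully connected networks is at least $\exp(-n^{\gamma+o(1)})$ with an explicit $\gamma<\beta$. A version with exponent $6/5$ and a positive but unquantified error holds for every activation function that is definable in an o-minimal structure. No separation is claimed for algebraic or geometric rates.

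**Keywords** Neural Networks · Sparse Connectivity · Lower Bounds · Counterexamples · Rates of Convergence

**Mathematics Subject Classification (2020)** 41A25 · 41A46 · 68T07 · 68Q17

## 1 Introduction

The size of a neural network is commonly measured in one of two ways. Either all entries of the weight matrices are counted, as is appropriate for fully connected layers, or only the non-zero entries are counted. Filling a given sparse network with zeros can square its size. However, the same function might be realized by an entirely different fully connected network, e.g., by a much deeper and narrower one. This paper deals with the question of whether such a change of shape can always compensate for the loss of sparsity.

Let $\sigma(x):=\max\{x,0\}$ act component-wise. A network with $N_0:=d$ inputs, hidden layers of widths $N_1,\dots,N_L$ and $N_{L+1}:=1$ output computes

$$\mathbf y_0:=\mathbf x,\qquad \mathbf y_\ell:=\sigma(\mathbf W_\ell\mathbf y_{\ell-1}+\mathbf b_\ell),\qquad \Phi(\mathbf x):=\mathbf W_{L+1}\mathbf y_L+\mathbf b_{L+1}. \tag{1}$$

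Let $V_n$ be the set of functions (1) with $\sum_{\ell=1}^{L+1}N_\ell(N_{\ell-1}+1)\le n$. Let $S_n$ be the set of functions (1) with at most $n$ hidden neurons and at most $n$ non-zero weights and biases. In both sets, depth and widths can be chosen freely. The errors of best approximation from $V_n$ and $S_n$ in the sup-norm on $[0,1]^d$ are denoted by $E_n^{\rm fc}(f)$ and $E_n^{\rm sp}(f)$. For fixed $d$, one has $V_n\subseteq S_n\subseteq V_{O(n^2)}$.

Smoothness classes do not distinguish between these errors. Fully connected networks of fixed width approximate Hölder functions of order $0<\alpha\le1$ at the rate $n^{-2\alpha/d}$, and the VC dimension prevents any architecture with $n$ weights from doing better [22]. See [11,15,17] for general widths and higher smoothness. Goebbels [7] proved, for several couplings of width and depth, that a single function witnesses the sharpness of the bound in [15]. He pointed out that these estimates concern fully connected layers, and suggested studying the number of weights together with sparse connectivity. Approximation classes have been defined both by counting non-zero weights [9] and with fully connected networks [3].

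The closest earlier results compare wide with narrow networks. Lu et al. [10, Theorem 4] separate a network with two hidden layers of width $2k^2$ from networks with bounded weights, width $k^{3/2}$ and about $k$ layers. Both sides have of the order of $k^4$ parameters. Vardi, Yehudai and Shamir [19] approximate each network of width $N$, depth $L$ and bounded weights within $\varepsilon$, outside a set of small measure, by a narrow network with $O(N^2L^2\ln(N/\varepsilon))$ parameters. They also rewrite networks with one or two hidden layers exactly as narrow networks, without increasing the order of the parameter count. The non-universality result in [12] concerns constrained dense networks in high input dimension. For fixed $d$, no superlinear lower bound against fully connected networks of unrestricted shape seems to be known. The usual invariants do not provide one: networks of fixed width already have the largest possible order of dimension, of VC dimension, and of the logarithm of the number of linear pieces.

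In the next sections, the lower bound $n^{3/2}$ is proved up to a logarithmic factor. A sparse network is built that uses the digits of its input to select a polynomial in its weights $\theta$. If fully connected networks could imitate it for many $\theta$, their parameters would be a piecewise smooth function of $\theta$, and derivatives with respect to $\theta$ would have to agree as well. For fully connected networks, these derivatives are low-degree polynomials in few auxiliary variables, so that their products span a space that is too small. Counting the dimension spanned by products is an idea of Shoup and Smolensky [16] for circuits of bounded depth, see also [13]. Here, a normal form makes the degree independent of the depth.

## 2 Separation Results

The lower bounds are proved for extended networks with arbitrary skip connections. Such a network has neurons $1,\dots,U$ and computes

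$$z_i:=\sum_{j<i}A_{ij}y_j+\mathbf v_i\cdot\mathbf x+b_i,\qquad y_i:=\sigma(z_i),\qquad \Phi(\mathbf x):=\sum_{i=1}^Uc_iy_i+\mathbf v_0\cdot\mathbf x+b_0 \tag{2}$$

with a strictly lower triangular matrix $A$. Let $r_u(A)$ be the rank of the block $(A_{ij})_{i>u,\,j\le u}$, and let $r_U(A):=0$. This is the number of values that the first $u$ neurons have to hand over to the remaining ones. In analogy to cumulative memory complexity [1], the *cost* of the network is defined as

$$\kappa:=\sum_{u=1}^U\bigl(1+r_u(A)\bigr).$$

Let $E_P^*(f)$ be the error of best approximation by networks (2) of cost at most $P$.

If the neurons of (1) are numbered layer by layer, then $r_u\le N_{\ell-1}+N_{\ell+1}$ for each neuron $u$ of layer $\ell$. Hence the cost is at most twice the number of parameters, and

$$E_n^{\rm fc}(f)\ge E_{2n}^*(f). \tag{3}$$

The same bound on the cost holds if every layer is fully connected to all earlier layers, since $r_u$ is at most the number of neurons outside the layer of $u$. It also holds for residual networks with blocks $\mathbf s\mapsto\mathbf s+\mathbf W'\sigma(\mathbf W\mathbf s+\mathbf b)$, $\mathbf s\in\mathbb R^N$, of arbitrary inner widths. There, $r_u\le2N$, and each neuron has $2N+1$ parameters.

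**Theorem 1** *There are absolute constants $c,C,n_0>0$ with the following property. For all $d\in\mathbb N$ and $n\ge n_0$, there exists $f_n\in S_n$, depending only on $x_1$, with $0\le f_n\le1$ and*

$$E_P^*(f_n)\ge\exp\left(-C\,\frac{P^2\ln^5(n)}{n}\right)\quad\text{for all integers } n\le P\le\frac{c\,n^{3/2}}{\ln^5(n)}. \tag{4}$$

*In particular, each fully connected ReLU network $\Phi$ with $\|f_n-\Phi\|_\infty<e^{-n^2}$ has at least $\frac c2\,n^{3/2}/\ln^5(n)$ parameters.*

The functions $f_n$ differ for different $n$. As in [7], they can be condensed to one counterexample. The resulting lower bound holds for all large $n$, not just along a subsequence.

**Theorem 2** *Let $d\in\mathbb N$, $\beta>1$, and*

$$\gamma:=\max\left\{\frac{2\beta}{3},\frac{2\beta}{\beta+1}\right\}<\beta.$$

*There exist a Lipschitz continuous function $f$ on $[0,1]^d$ and a constant $C_\beta$ such that, for all sufficiently large $n$,*

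$$E_n^{\rm sp}(f)\le\exp(-n^\beta)\qquad\text{but}\qquad E_n^{\rm fc}(f)\ge E^*_{2n}(f)\ge\exp\left(-C_\beta\,n^\gamma\ln^{4\beta}(n)\right).$$

A polynomial gap remains if the fully connected network uses another activation function $\rho$ that is definable in an o-minimal expansion of the real field [5]. By [21], this includes the logistic function, tanh, softplus, ELU, SiLU and GELU.

**Theorem 3** *There is an absolute constant $n_1$ such that, for each such $\rho:\mathbb R\to\mathbb R$, each $d\in\mathbb N$ and each $n\ge n_1$, some $f\in S_n$ has positive sup-norm distance from the set of networks (2) with activation $\rho$ and cost at most $n^{6/5}/\ln^5(n)$.*

For softplus, ELU, SiLU and GELU, $\rho(\lambda x)/\lambda$ tends to $\sigma(x)$ uniformly as $\lambda\to\infty$. In these cases, $f$ is a uniform limit of $\rho$-activated networks with at most $n$ non-zero parameters. Thus, sparse and fully connected networks with the same activation are separated.

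## 3 Proof of Theorem 1

By restricting networks to the first coordinate axis, it suffices to discuss $d=1$. Throughout, $k$ is a sufficiently large integer, $t:=2^k$, and $O$-constants are absolute.

The test functions depend on variables $\theta_{a,j}\in(0,1)$, arranged in rows $1\le a\le k$ and columns $1\le j\le2t$. A *matching* is a set $q$ of $t$ tuples $\mathbf j\in\{1,\dots,2t\}^k$, any two of which differ in every component. Let $Q$ be the set of matchings, and let

$$s_q(\theta):=\sum_{\mathbf j\in q}\ \prod_{a=1}^k\theta_{a,j_a}.$$

A *frame* $I$ is a set of $kt$ variables with exactly $t$ from each row. The set $Q_I$ of matchings that only use variables of $I$ has $R:=(t!)^{k-1}$ elements, and

$$(t/e)^{(k-1)t}\le R\le|Q|\le(2t)^{kt}\le e^{k^2t}. \tag{5}$$

**Lemma 1** *There are a constant $C_0\ge1$ and points $x_q\in(0,1)$, $q\in Q$, such that for each $\theta$ a function $f_\theta:\mathbb R\to[0,1]$ in $S_{C_0k^4t}$ exists with*

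$$f_\theta(x_q)=s_q(\theta)/t\quad\text{for all } q\in Q.$$

*It vanishes outside $(0,1)$ and has Lipschitz constant at most $2^{3k^2t+2}$.*

*Proof* The Beneš network [2] on $2t=2^{k+1}$ wires consists of $2k+1$ levels of $t$ switches. Each switch either exchanges two wires or leaves them unchanged, and every permutation of the wires is obtained by some setting of the switches. Let $m:=2t+(k-1)(2k+1)t\le3k^2t$.

First, $m$ control bits are extracted from the input with iterates $\tau^j$ of the hat function $\tau(x):=2\sigma(x)-4\sigma(x-\frac12)+2\sigma(x-1)$, cf. [18]. For $0\le j<m$, let

$$\chi_j(x):=\min\left\{1,\sigma\left(2^{m+2}\left(\tau^j(x)-\tfrac12\right)\right)\right\},\qquad \psi(x):=\tau\left(2\tau^m(x)-\tfrac12\right).$$

If $\psi(x)>0$, then $x\in(0,1)$ and $\tau^m(x)\in(\frac14,\frac34)$. The function $\tau^{m-j}$ has Lipschitz constant $2^{m-j}$ and maps $\frac12$ to $0$ or $1$. Therefore $|\tau^j(x)-\frac12|>2^{-m-2}$, and $\chi_j(x)\in\{0,1\}$. Each point of $(0,1)$ has one preimage under $\tau$ on either side of $\frac12$. By taking successive preimages of $\frac12$, every bit string $(\chi_j(x))_j$ is obtained at a point $x$ with $\psi(x)=1$.

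For $u\ge0$, the values $u,\tau(u),\dots,\tau^{2^s-1}(u)$ can be provided in a common layer with $O(s2^s)$ neurons and non-zero parameters. To this end, $u$ is passed along while $\tau^{2^{s-1}}(u)$ is computed, and the construction for $s-1$ is then applied to both values in parallel. Starting with $u=\sigma(x)$, all $\chi_j(x)$ and $\psi(x)$ are obtained with size $O(m\ln m)=O(k^3t)$.

Next, wire $j$ is initialized with $\sigma(\theta_{1,j}-\chi)$, using a separate bit $\chi$ for each wire. For $a=2,\dots,k$, the wires pass through a Beneš network, after which wire $j$ is multiplied by the weight $\theta_{a,j}$. Each switch has its own bit $\chi$ and is realized by

$$(u,u')\mapsto\bigl(\sigma(u-\chi)+\sigma(u'-1+\chi),\ \sigma(u'-\chi)+\sigma(u-1+\chi)\bigr).$$

For $u,u'\in[0,1]$, this is the identity if $\chi=0$ and the exchange if $\chi=1$. This part has $O(k^2)$ layers. Each has size $O(m)$, including the neurons that pass on the bits and $\psi(x)$.

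Finally, let $f_\theta(x)$ be the minimum of $\psi(x)$ and $1/t$ times the non-negative sum of all wires. For a matching $q$, the bits can be chosen so that exactly the wires $j_1$, $\mathbf j\in q$, start with non-zero values and are routed through the positions $j_2,\dots,j_k$. This defines $x_q$. On each component of $\{\psi>0\}$, the function $f_\theta$ is the minimum of $\psi$ and a constant, and it is zero elsewhere. Thus, it inherits the Lipschitz constant $2^{m+2}$ of $\psi$. □

For non-negative integers $\mathbf r=(r_1,\dots,r_{U-1})$, let $\mathcal M(\mathbf r)$ be the set of strictly lower triangular $U\times U$ matrices $A$ with $r_u(A)\le r_u$ for all $u$. The next lemma parameterizes a dense part of this set by quadratic polynomials. It combines the state space realization of triangular matrices [4] with the normal form of a generic chain of linear maps [6].

**Lemma 2** *The matrices with entries*

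$$A_{ij}=\sum_{p=1}^{\min\{r_j,\dots,r_{i-1}\}}Y_{ip}X_{jp},\qquad i>j, \tag{6}$$

*which depend on $2\sum_ur_u$ real variables $X_{jp}$ and $Y_{ip}$, form a dense subset of $\mathcal M(\mathbf r)$.*

*Proof* For $j\le u<i$, the condition on $p$ in (6) splits into $p\le\min\{r_j,\dots,r_u\}$ and $p\le\min\{r_u,\dots,r_{i-1}\}$. Hence the $u$th block is a sum of $r_u$ matrices of rank at most one, and (6) belongs to $\mathcal M(\mathbf r)$.

Now let $A\in\mathcal M(\mathbf r)$, and let $T_u$ be the column space of its $u$th block. Deleting the first component defines a map $B_u:T_{u-1}\to T_u$. Let $X_j\in T_j$ be the last column of the $j$th block, and let $Y_i$ read the first component on $T_{i-1}$. Then

$$A_{ij}=Y_iB_{i-1}\cdots B_{j+1}X_j. \tag{7}$$

After choosing bases and padding with zeros, $T_u$ can be replaced by $\mathbb R^{r_u}$. If each $B_u$ is the rectangular identity matrix, every product $B_i\cdots B_{j+1}$ has the maximal rank $\min\{r_j,\dots,r_i\}$. Maximal rank is therefore generic, and it is achieved for all products by an arbitrarily small perturbation of the $B_u$.

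It remains to find bases in which the perturbed $B_u$ are rectangular identities, for then (7) becomes (6). Consider a maximal interval $[u_0,u_1]$ of indices with $r_u>0$. Choose a vector $\mathbf e$ and a functional $\lambda$ with $\lambda B_{u_1}\cdots B_{u_0+1}\mathbf e=1$. In the $u$th space, take $B_u\cdots B_{u_0+1}\mathbf e$ as the first basis vector and the kernel of $\lambda B_{u_1}\cdots B_{u+1}$ as its complement. The maps $B_u$ respect this splitting. On the complements, all dimensions and all ranks of products within the interval drop by one, so the ranks are again maximal. Induction yields the bases. □

Let $w$ denote the vector of all parameters in (2). A *frozen network* is a function $\Psi(w)$ obtained from (2) by fixing the input and replacing $\sigma$ in each neuron $i$ by some function $\rho_i$. It is *smooth at $w^0$* if each $\rho_i$ is $C^k$ near the value that $z_i$ takes at $w^0$. It is *linear* if each $\rho_i$ is the identity or the zero function.

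**Lemma 3** *Let $I$ be a frame, and let $\phi$ be a $C^k$ map from a neighborhood of $\theta^0\in\mathbb R^I$ into the parameter space of (2). Let $\kappa$ be the cost of the network with parameters $\phi(\theta^0)$. For $q\in Q_I$, let $\Psi_q$ be a frozen network that is smooth at $\phi(\theta^0)$, and let $g_q:=\Psi_q\circ\phi-s_q$. Suppose that*

*(a) all $\Psi_q$ are linear and $\kappa\le kt^{3/2}/15$, or*

*(b) $\kappa\le t^{6/5}/3$.*

*Then*

$$\max_{q\in Q_I}\ \max_{|\alpha|=k}|\partial^\alpha g_q(\theta^0)|>\frac1{4tR}. \tag{8}$$

*Proof* Let $A$ be the matrix belonging to $\phi(\theta^0)$, and let $r_u:=r_u(A)$. Consider one frozen network with input $x$. Let $C_\mu$, $0\le\mu\le k$, be the diagonal matrix of the $\mu$th Taylor coefficients of the functions $\rho_i$ at the values $z_i$, and let

$$K:=(\mathrm{Id}-AC_1)^{-1}A=A+AC_1A+AC_1AC_1A+\cdots.$$

Split the indices into those up to $u$ and those after $u$. With $A_{11},A_{21},A_{22}$ denoting the blocks of $A$, and $C',C''$ those of $C_1$, the lower left block of $K$ is

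$$(\mathrm{Id}-A_{22}C'')^{-1}A_{21}(\mathrm{Id}-C'A_{11})^{-1}.$$

Hence $K$ belongs to $\mathcal M(\mathbf r)$, and so do its products with diagonal matrices.

Let $A$, the input weights and the biases be increased by $H$, $\mathbf v'$ and $\mathbf b'$, respectively. Let $\boldsymbol\zeta$ be the resulting increment of $(z_i)$. As Taylor expansions up to order $k$ in the parameter increments, with component-wise powers,

$$\mathbf y=\sum_{\mu=0}^kC_\mu\boldsymbol\zeta^\mu,\qquad \boldsymbol\zeta=\boldsymbol\xi+A\sum_{\mu=1}^kC_\mu\boldsymbol\zeta^\mu,\qquad \boldsymbol\xi:=H\mathbf y+\mathbf v'x+\mathbf b'.$$

Solving for the linear part gives

$$\boldsymbol\zeta=(\mathrm{Id}+KC_1)\boldsymbol\xi+\sum_{\mu=2}^kKC_\mu\boldsymbol\zeta^\mu. \tag{9}$$

Since $H$ has order one and $\boldsymbol\zeta$ has no constant term, this determines the coefficients of each order from those of lower orders.

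In case (a), with $\mathbf y^0$ the unperturbed value of $\mathbf y$, the recursion becomes

$$\mathbf y=\mathbf y^0+(C_1+C_1KC_1)(H\mathbf y+\mathbf v'x+\mathbf b').$$

As auxiliary variables, take $x$, $\mathbf y^0$, the diagonal of $C_1$, and the variables of a representation (6) of $C_1KC_1$. Their number is $V\le2\kappa+1\le3\kappa$. By induction, the coefficients of order $j$ of $\mathbf y$ are polynomials of degree at most $2j+1$ in these variables. Put $D:=(2k+1)t$.

In case (b), take $x$, the diagonals of $C_0,\dots,C_k$, and the variables of representations (6) of $KC_1,\dots,KC_k$. Then $V\le2k\kappa+1<3k\kappa$. The coefficients of order $j$ of $\boldsymbol\zeta$ have degree at most $5j-2$. For $j=1$, this is immediate from (9). For $j\ge2$, the first term of (9) contributes degree at most $2+1+5(j-1)-2$, and the $\mu$th term of the sum contributes at most $2+5j-2\mu$. Thus, the coefficients of $\mathbf y$ up to order $k$ have degree at most $5k$. Put $D:=5kt$.

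For a tuple $\mathbf j$ whose variables lie in $I$, let $\partial_{\mathbf j}:=\partial^k/\partial\theta_{1,j_1}\cdots\partial\theta_{k,j_k}$. The map $\phi$, and with it the output weights, is the same for all $q$. By the chain rule, $\partial_{\mathbf j}(\Psi_q\circ\phi)(\theta^0)$ is therefore obtained by evaluating a polynomial of degree at most $D/t$, which does not depend on $q$, at the auxiliary variables of $\Psi_q$. Each column of the $R\times R$ matrix

$$Z_{q,q'}:=\prod_{\mathbf j\in q'}\partial_{\mathbf j}(\Psi_q\circ\phi)(\theta^0),\qquad q,q'\in Q_I,$$

thus consists of the values of a polynomial of degree at most $D$ at the same $R$ points of $\mathbb R^V$. Consequently,

$$\operatorname{rank}Z\le\binom{V+D}{D}\le\bigl(e(1+V/D)\bigr)^D. \tag{10}$$

This argument assumed that exact representations (6) exist. In general, Lemma 2 shows that $Z$ is a limit of matrices of this form, and the rank bound passes to the limit.

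Suppose that (8) fails. The derivative $\partial_{\mathbf j}s_q$ is $1$ for $\mathbf j\in q$ and $0$ otherwise, and all matchings have $t$ elements. Hence each entry of $Z-\mathrm{Id}$ has absolute value at most $(1+\frac1{4tR})^t-1\le\frac1{2R}$, and $Z$ has rank $R$. In case (a), (5), (10) and $t^{1/k}=2$ give

$$1+\frac VD\ge\frac1e\left(\frac te\right)^{\frac{k-1}{2k+1}}\ge\frac{\sqrt t}{2e^{3/2}}>\frac{\sqrt t}9.$$

For large $k$, it follows that $3\kappa\ge V\ge D\sqrt t/10>kt^{3/2}/5$. In case (b),

$$1+\frac VD\ge\frac1e\left(\frac te\right)^{\frac{k-1}{5k}}>\frac{t^{1/5}}4,$$

so that $3k\kappa>V\ge Dt^{1/5}/5=kt^{6/5}$. Both conclusions contradict the respective assumption on $\kappa$. □

A function with few oscillations can be small and have a large derivative only on a thin set. This principle is familiar from tame geometry, cf. [23]. A function $g\in C^k(\Omega)$ on an open set $\Omega\subseteq(0,1)^I$ is called *$\Gamma$-tame* if, for all $|\alpha|<k$, $i\in I$ and $y\in\mathbb R$, each line parallel to the $i$th axis contains at most $\Gamma$ points of $\Omega$ with $\partial^\alpha g=y$ and $\partial_i\partial^\alpha g\ne0$.

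**Lemma 4** *Let $g_q$, $q\in Q_I$, be $\Gamma$-tame functions that satisfy (8) at every point of $\Omega$, and let $\Lambda\ge1$. Then the set*

$$\left\{\theta\in\Omega:\ \max_{q\in Q_I}|g_q(\theta)|\le\frac{\Lambda^{-k}}{4tR}\right\}$$

*is covered by Borel sets $\Omega_i$, $i\in I$, such that $\Omega_i$ meets each line parallel to the $i$th axis in a set of length at most*

$$\delta:=2R(kt)^k\,\Gamma/\Lambda. \tag{11}$$

*Proof* Let $a_j:=\Lambda^{j-k}/(4tR)$. At a point of the given set, some $g_q$ is bounded by $a_0$ and has a derivative of order $k$ that exceeds $a_k$ in absolute value. Hence there are $i\in I$ and $|\alpha|=j<k$ such that $h:=\partial^\alpha g_q$ satisfies

$$|h|\le a_j,\qquad|\partial_ih|>\Lambda a_j. \tag{12}$$

Let $\Omega_i$ be the set on which (12) holds for some $q$ and $\alpha$. On a line parallel to the $i$th axis, substitution on the intervals of strict monotonicity gives $\int_{\{|h|\le a_j\}}|\partial_ih|\le2a_j\Gamma$. So (12) holds on a set of length at most $2\Gamma/\Lambda$. There are at most $R(kt)^k$ pairs $(q,\alpha)$. □

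The following known results are applied. The first is Warren's estimate [20] in the form of [8, Corollary 2.1]. The other three hold in every o-minimal expansion of the real field, in particular for semialgebraic sets, see [5, Chapters 3, 6 and 7].

- **(W)** For $M\ge p$, any $M$ real polynomials of degree at most $g\ge1$ in $p$ variables attain at most $(8egM/p)^p$ sign vectors in $\{-1,0,1\}^M$.
- **(D1)** A definable family of non-empty sets has a definable choice function.
- **(D2)** Given finitely many definable maps on an open cube and finitely many definable subsets, the cube splits into a null set and finitely many open cells. The maps are $C^k$ on each cell, and each cell is contained in or disjoint from each subset. A definable function on $\mathbb R$ is $C^k$ outside a finite set.
- **(D3)** The discrete members of a definable family of subsets of $\mathbb R$ have uniformly bounded cardinality.

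*Proof (of Theorem 1)* Fix an integer $P$ with

$$k^2t\le P\le kt^{3/2}/15. \tag{13}$$

With a constant $C_2$ to be chosen below, let

$$\Lambda:=\exp(C_2P^2/t),\qquad\varepsilon:=\frac{\Lambda^{-k}}{4tR^2}.$$

A point $\theta\in(0,1)^{2kt}$ is called *$P$-approximable* if some ReLU network $\Phi$ of cost at most $P$ satisfies $|\Phi(x_q)-s_q(\theta)|<\varepsilon$ for all $q\in Q$. The aim is to show that these points have measure at most $e^{-P^2}$.

*Step 1: Reduction to polynomial systems.* The numbers $1+r_u$ form a composition of an integer not exceeding $P$. So there are fewer than $2^P$ choices of $(U,\mathbf r)$. By Lemma 2 and continuity, $A$ can be assumed to have the form (6). The network then depends on $2\sum_ur_u+3U+2\le5P$ variables. After adding unused ones, they form a vector $\omega\in\mathbb R^p$, $p:=5P$.

For input $x_q$ and a prescribed set of active neurons among $1,\dots,i-1$, the value $z_i$ is a polynomial in $\omega$ of degree at most $2P$. By (5) and (13), there are at most $|Q|2^P\le e^{2P}$ such polynomials. Their signs determine the active neurons at all points $x_q$. By (W), the values $(\Phi(x_q))_q$ are thus given by one of at most $e^{C_1P^2}$ systems $(\Psi_q(\omega))_{q\in Q}$, where $C_1$ is an absolute constant. Each $\Psi_q$ is a linear frozen network composed with (6), and it is a polynomial of degree at most $2P$. It is now considered on all of $\mathbb R^p$.

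Fix one system. Let $\nu:=4P+1$ and $\lambda>0$, and let $\Theta$ be the open set of those $\theta\in(0,1)^{2kt}$ for which some $\omega$ satisfies

$$\max_{q\in Q}|\Psi_q(\omega)-s_q(\theta)|<\varepsilon,\qquad\lambda\sum_{i=1}^p\omega_i^{\nu+1}\le\varepsilon^2.$$

The sets $\Theta$ increase as $\lambda\to0+$, and the second condition disappears in their union. It therefore suffices to prove, for each $\lambda$, that

$$|\Theta|\le e^{-(C_1+1)P^2}. \tag{14}$$

*Step 2: A tame choice of parameters.* For a frame $I$ and $\theta\in(0,1)^I$, let $\phi(\theta)$ be a minimizer of

$$\omega\mapsto\sum_{q\in Q_I}\bigl(\Psi_q(\omega)-s_q(\theta)\bigr)^2+\lambda\sum_{i=1}^p\omega_i^{\nu+1}.$$

Minimizers exist because $\nu+1$ is even. By (D1) and (D2), $\phi$ can be chosen to be $C^k$ on an open set $\Omega$ of full measure. Let $g_q:=\Psi_q\circ\phi-s_q$. Lemma 3(a) shows that (8) holds throughout $\Omega$. On the projection of $\Theta$ to the coordinates $I$, minimality gives

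$$|g_q|\le\sqrt{R+1}\,\varepsilon\le\frac{\Lambda^{-k}}{4tR}. \tag{15}$$

Next, $g_q$ is shown to be tame. The first sum in the minimized function has total degree at most $4P$ in $(\theta,\omega)$. At a critical point, each $\omega_i^\nu$ therefore equals a fixed polynomial in $(\theta,\omega)$ of total degree less than $\nu$. Let $\mathbf m(\omega)\ne0$ be the vector of the $\nu^p$ monomials in $\omega$ with all exponents below $\nu$. Repeated substitution for the powers $\omega_i^\nu$ yields

$$g_q(\theta)\,\mathbf m(\phi(\theta))=N_q(\theta)\,\mathbf m(\phi(\theta))$$

with a matrix $N_q$ of polynomials of degree at most $2P+p\nu$. Let $F(\theta,z)$ be the square-free part of $\det(z\,\mathrm{Id}-N_q(\theta))$. It is monic in $z$, has total degree at most $\Delta:=\nu^p(2P+p\nu)$, and satisfies $F(\theta,g_q(\theta))=0$. Its discriminant with respect to $z$ is a non-zero polynomial. After the zeros of these discriminants have been removed from $\Omega$, one has $\partial_zF\ne0$ on the graph of $g_q$.

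Implicit differentiation and induction give polynomials $F_\alpha$ of degree at most $2|\alpha|\Delta+1$ with

$$\partial^\alpha g_q(\theta)=\frac{F_\alpha}{(\partial_zF)^{2|\alpha|}}\bigl(\theta,g_q(\theta)\bigr).$$

On a line parallel to the $i$th axis, each point with $\partial^\alpha g_q=y$ and $\partial_i\partial^\alpha g_q\ne0$ gives a solution of

$$F=0,\qquad F_\alpha-y\,(\partial_zF)^{2|\alpha|}=0$$

in the two unknowns $(\theta_i,z)$ with non-vanishing Jacobian. By Bézout's theorem, $g_q$ is $\Gamma$-tame with $\Gamma:=2k\Delta^2$.

Due to (13), $\ln\Gamma=O(P\ln P)=O(Pk)=O(P^2/t)$. The logarithms of $R$ and $(kt)^{k+1}$ are $O(P^2/t)$ as well. Thus, an absolute constant $C_2$ can be fixed such that the number $\delta$ in (11) satisfies

$$kt\,\delta\le\exp\bigl(-(C_1+1)P^2/t\bigr). \tag{16}$$

*Step 3: Repeated projection.* Thin directions are removed one at a time, in the manner of the thickness argument in [14]. For a set $J$ of variables, let $\Theta^J$ be the projection of $\Theta$ to these coordinates. If $J$ omits fewer than $t$ variables, it contains a frame $I$. By (15) and Lemma 4, $\Theta^J$ is covered, up to a null set, by the cylinders over the sets $\Omega_i$, $i\in I$. The part of $\Theta^J$ in the $i$th cylinder projects into $\Theta^{J\setminus\{i\}}$, with fibers of length at most $\delta$. Fubini's theorem gives

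$$|\Theta^J|\le\delta\sum_{i\in I}\bigl|\Theta^{J\setminus\{i\}}\bigr|\le kt\,\delta\,\max_{i\in J}\bigl|\Theta^{J\setminus\{i\}}\bigr|.$$

Applying this inequality $t$ times yields $|\Theta|\le(kt\,\delta)^t$. Now (14) follows from (16).

*Step 4: Choice of the function.* The $P$-approximable points have measure at most $e^{-P^2}$, and $\sum_{P\ge1}e^{-P^2}<1$. So some $\theta$ is not $P$-approximable for any $P$ in the range (13). Multiplying a network by $t$ does not change its cost. By Lemma 1,

$$E_P^*(f_\theta)\ge\varepsilon/t\ge\exp\bigl(-O(kP^2/t)\bigr)$$

for all these $P$. Given $n$, choose $k$ maximal with $C_0k^42^k\le n$, and let $f_n:=f_\theta$. Then $k$ is of order $\ln(n)$, and $t$ is of order $n/\ln^4(n)$. For small $c$, the range in (4) is contained in (13), and (4) follows. At the upper end of this range, the exponent is $O(n^2/\ln^5(n))$. Together with (3), this proves the last assertion. □

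## 4 Proofs of Theorems 2 and 3

*Proof (of Theorem 2)* The functions $f_n$ constructed above vanish outside $(0,1)$ and have Lipschitz constants at most $2^n$. For a sufficiently large $j_0$, let

$$f(\mathbf x):=\sum_{j\ge j_0}\lambda_j\,f_{2^j}(2^jx_1-1),\qquad\lambda_j:=\exp\bigl(-(C_32^j)^\beta\bigr),$$

with an integer $C_3\ge1$ specified next. The $j$th summand vanishes unless $2^{-j}<x_1<2^{1-j}$. The Lipschitz constants of the summands are summable, so $f$ is Lipschitz continuous.

As in [7], the networks of the summands can be concatenated. Two additional neurons per layer carry the non-negative values of $x_1$ and of the accumulated sum. The $j$th network has at most $2^j$ layers. Hence the partial sum up to $J$ belongs to $S_{C_32^J}$ for an absolute constant $C_3$, whatever the coefficients $\lambda_j>0$ are. For $C_32^J\le n<C_32^{J+1}$, the disjoint supports give

$$E_n^{\rm sp}(f)\le\lambda_{J+1}\le\exp(-n^\beta).$$

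Affine substitutions of the input and scalar multiples of the output do not change the cost. Restriction to the $j$th interval therefore shows that $E_{2n}^*(f)\ge\lambda_jE_{2n}^*(f_{2^j})$ for every $j\ge j_0$. Let $a:=\gamma/\beta$. Then $\frac23\le a<1$ and $2-a\le\gamma$. Choose $M=2^j$ with $n^a\ln^4(n)\le M<2n^a\ln^4(n)$. For large $n$, one has $M\le2n\le cM^{3/2}/\ln^5(M)$, and (4) yields

$$E_{2n}^*(f)\ge\exp\left(-(C_3M)^\beta-\frac{4Cn^2\ln^5(M)}M\right)\ge\exp\left(-C_\beta n^\gamma\ln^{4\beta}(n)\right).$$

The estimate for $E_n^{\rm fc}$ follows from (3). □

*Proof (of Theorem 3)* Again let $d=1$, choose $k$ as in Step 4, and let $P:=\lfloor t^{6/5}/6\rfloor$. For large $n$, $P\ge n^{6/5}/\ln^5(n)$. Appending unconnected neurons turns a network of cost at most $P$ into one with exactly $P$ neurons and cost at most $2P$. The parameters of the latter networks form a semialgebraic set $\mathcal W$.

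Suppose that every $f_\theta$ is a uniform limit of $\rho$-activated networks of cost at most $P$, and fix a frame $I$. By Lemma 1 and (D1), there is a definable map $(\theta,\varepsilon)\mapsto\phi_\varepsilon(\theta)\in\mathcal W$ on $(0,1)^I\times(0,1)$ such that

$$g_{q,\varepsilon}(\theta):=\Phi\bigl(x_q;\phi_\varepsilon(\theta)\bigr)-s_q(\theta)$$

satisfies $|g_{q,\varepsilon}|<\varepsilon$ for all $q\in Q_I$. Here $\Phi(\cdot\,;w)$ is the network with activation $\rho$ and parameters $w$. Consider each $g_{q,\varepsilon}$ on the largest open set on which it is $C^k$. The sets counted in the definition of tameness are discrete and form a definable family. By (D3), all $g_{q,\varepsilon}$ are $\Gamma$-tame with a number $\Gamma$ that is independent of $\varepsilon$. Choose $\Lambda$ so large that $kt\,\delta<1$ in (11), and fix $\varepsilon:=\Lambda^{-k}/(4tR)$.

Split $\mathbb R$ into finitely many points and open intervals such that $\rho$ is $C^k$ on the intervals. By (D2), almost all of $(0,1)^I$ is covered by open cells on which $\phi_\varepsilon$ is $C^k$ and on which, for each input $x_q$, every $z_i$ stays in one of these intervals or at one of these points. In the latter case, $\rho$ is replaced by a constant in that neuron. Thus, on each cell, $g_{q,\varepsilon}=\Psi_q\circ\phi_\varepsilon-s_q$ with smooth frozen networks $\Psi_q$. Since $2P\le t^{6/5}/3$, Lemma 3(b) gives (8) on the union $\Omega$ of the cells. By Lemma 4, $|\Omega|\le kt\,\delta<1$. This contradicts $|\Omega|=1$. □

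## 5 Conclusions

No choice of depth and widths allows fully connected ReLU networks to reproduce all sparse networks with a comparable number of parameters. For fixed $d$, the infimum of the exponents $a$ with $S_n\subseteq V_{O(n^a)}$ lies between $3/2$ and $2$. Its exact value remains open. The two ways of counting parameters also lead to different approximation classes for every rate $\exp(-n^\beta)$ with $\beta>1$. The test networks are explicit except for the weights $\theta$, which can be drawn at random.

The results concern errors that are smaller than geometric in the number of parameters. This restriction enters through the count of activation patterns in Step 1, which is the count behind the VC dimension bounds used in [7,15]. Whether sparse connectivity can improve an algebraic rate of a single function is not decided here. The effect of weight sharing, as in convolutional layers, is also left for future work.
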